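\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,algorithm,algpseudocode,hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\simple}{\textsc{Simple}\xspace}
\newcommand{\anchor}{\textsc{Anchor}\xspace}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Reconstruction of hyperbolic random graphs from distance queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hyperbolic random graphs are a standard model for the topology of the Internet. We determine, up to polylogarithmic factors, how many distance queries it takes to reconstruct their giant component, for every degree exponent $\tau\in(2,3)$. The answer is $n^{2/(\tau-1)}$ for algorithms that succeed with high probability, and $n^{4-\tau}$ for algorithms that must certify their output. Both results concern the threshold model, and they hold for threshold geometric inhomogeneous random graphs in any dimension. The first bound is due to the geometry: on Chung--Lu graphs with the same degree exponent, every algorithm needs $\Omega(n^{4-\tau})$ queries. Finally, we address the conjecture of Stegehuis and Weedage that the \simple algorithm is efficient on these graphs. We show that \simple is subquadratic, but that it exceeds both optimal bounds by a power of $n$, however its seeds are chosen.
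\end{abstract}

\section{Introduction}
How many measurements does it take to map a network that looks like the Internet? In the \emph{graph reconstruction problem} we know the nodes of a connected graph and may ask for the number of hops between any two of them. We want to find all edges after as few of these distance queries as possible.

Two features of the Internet matter for this question. The first is its underlying geometry. Stegehuis and Weedage \cite{SW} asked how geometry helps reconstruction. They showed that on sufficiently dense geometric random graphs, the \simple algorithm of Mathieu and Zhou \cite{MZ} needs about as many queries as there are edges. The second feature is a power-law degree distribution with exponent $\tau\in(2,3)$. Hyperbolic random graphs (HRGs) \cite{Krioukov} and geometric inhomogeneous random graphs (GIRGs) \cite{BKL} have both features, and it is conjectured in \cite{SW} that \simple reconstructs them efficiently as well.

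In this paper we find the query complexity of the threshold versions of these models, over all algorithms. It is $\tilde\Theta(n^{2/(\tau-1)})$,\footnote{The notations $\tilde O$ and $\tilde\Theta$ hide factors $\log^{O(1)}n$. With high probability (whp) means with probability $1-o(1)$.} which is the square of the maximum degree. Without the geometry, $\Omega(n^{4-\tau})$ queries are necessary, so geometry saves a power of $n$. An algorithm that must certify its answer cannot assume that distant nodes are non-adjacent, and for such algorithms we show that the complexity is $\tilde\Theta(n^{4-\tau})$.

These graphs have only $\Theta(n)$ edges. The edge-optimal reconstruction of \cite{SW} therefore does not extend to them, for \simple or for any other algorithm. We prove that the conjecture does hold in the weak sense that \simple saves a power of $n$ over querying all pairs. We also prove that \simple is never optimal.

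Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} defines the models and states the results. Section~\ref{sec:main} presents the reconstruction algorithm and the matching lower bound. Section~\ref{sec:cert} treats certifying algorithms and models with weak or no geometry, and Section~\ref{sec:simple} treats \simple.

\section{Related work}\label{sec:related}

\paragraph{Query oracles.}
Reconstruction has been studied with oracles that return all shortest paths from a node \cite{Beerliova}, one shortest path \cite{KMZ}, or a betweenness relation \cite{ABRS}. We only use the distance oracle. With this oracle, general graphs require $\Omega(n^2)$ queries \cite{RS}. For example, an edge between two leaves of a star affects only one distance. Our lower bounds start from this well-known observation. Undetectable pairs of a similar kind are used in \cite{KZ}.

\paragraph{Graph reconstruction algorithms.}
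Kannan, Mathieu and Zhou \cite{KMZ} reconstruct bounded-degree graphs with $\tilde O(n^{3/2})$ queries. Buraczewski and Gawrychowski \cite{BG26} recently improved this to $n^{4/3+o(1)}$. Both bounds deteriorate with the maximum degree and are worse than $n^2$ for our graphs, where it exceeds $\sqrt n$. Better bounds are known for bounded-degree graphs without long induced cycles \cite{BaG} and for random regular graphs \cite{MZ}. Erd\H{o}s--R\'enyi graphs are treated in \cite{Bastide,KZ} and geometric random graphs in \cite{SW}, which is the work closest to ours. We are not aware of an earlier subquadratic upper bound, or polynomially superlinear lower bound, for HRGs or GIRGs.

We use several known ideas. Assigning nodes to their nearest landmarks is the basis of \cite{TZ,KMZ}, and the reduction of graph verification to set cover is from \cite{KMZ}. Paths along which the degree grows from $w$ to about $w^{1/(\tau-2)}$ are a standard tool for scale-free graphs \cite{CL,BKLdist}. Our blocks in Section~\ref{sec:cert} are an additive analogue of well-separated pairs \cite{CK}.

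\paragraph{Graph embedding.}
Node positions can be estimated from the edges, both in geometric random graphs \cite{DDHM} and in HRGs \cite{BFKL}, and the Internet itself has been embedded in the hyperbolic plane \cite{BPK}. These methods take the graph as input. Our algorithm never computes positions, which appear only in its analysis.

\section{Model and main results}\label{sec:model}
Fix a dimension $d\ge1$, an exponent $\tau\in(2,3)$ and constants $0<c_0\le1\le C_0$. Throughout the paper,
\[
\gamma=\tau-2\in(0,1),\qquad \Delta=n^{1/(1+\gamma)},\qquad L=\log n .
\]
Let $\T$ be the torus $[0,n^{1/d}]^d$ and put $\rho(x,y)=(2\|x-y\|_\infty)^d\le n$. Thus $\{y:\rho(x,y)\le U\}$ is a cube of volume $\min\{U,n\}$. We often use without comment that
\begin{equation}\label{eq:triangle}
\rho(x_0,x_k)\le k^d\max_j\rho(x_{j-1},x_j).
\end{equation}

The nodes $v=(x_v,w_v)$ form a Poisson point process on $\T\times[1,\infty)$ with intensity $\mu=dx\,f(w)\,dw$. Here $f(w)\le C_0w^{-\tau}$ for all $w$, and $f(w)\ge c_0w^{-\tau}$ for $w\le c_0n$. We call $w_v$ the \emph{weight} of $v$ and write $\rho(u,v)$ for $\rho(x_u,x_v)$. Given the nodes, each pair is an edge independently with probability $p(u,v)$, for a symmetric measurable function $p$. The graph is a \emph{threshold GIRG} if
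\begin{equation}\label{eq:threshold}
p(u,v)=1\ \text{ when }\rho(u,v)\le c_0w_uw_v,\qquad p(u,v)=0\ \text{ when }\rho(u,v)>C_0w_uw_v .
\end{equation}

The threshold HRG is the main example \cite{BKL}. It has a Poisson$(n)$ number of nodes in a hyperbolic disc of radius $R=2\log n+O(1)$. Their angles $\varphi$ are uniform, and their radii $r$ have density proportional to $\sinh(\alpha r)$, where $\alpha\in(1/2,1)$. Nodes at hyperbolic distance at most $R$ are adjacent. Put $x=n\varphi/2\pi$ and $w=e^{(R-r)/2}$, and discard the region $r<1$, which is whp empty. The hyperbolic cosine of the distance between two nodes is
\[
\cosh(r-r')+(1-\cos(\varphi-\varphi'))\sinh r\sinh r' .
\]
The first term is at most $\cosh(R-1)$ and the second is $\Theta(e^R\rho^2/(ww')^2)$. So \eqref{eq:threshold} holds, with $d=1$ and $\tau=2\alpha+1$.

Two of our lower bounds need less than \eqref{eq:threshold}. We speak of a \emph{general model} if, uniformly in $u$ and $w$,
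\begin{equation}\label{eq:general}
\int_\T p(u,(y,w))\,dy=\Theta(\min\{n,w_uw\}),\qquad\text{and}\qquad p(u,v)\ge c_0\ \text{ when }w_uw_v\ge n/c_0 .
\end{equation}
This includes threshold GIRGs and Chung--Lu graphs, for which $p(u,v)=\min\{1,w_uw_v/n\}$. It also includes GIRGs and HRGs at temperature $T\in(0,1)$, for which $p(u,v)=\Theta(\min\{1,(w_uw_v/\rho(u,v))^{1/T}\})$ \cite{BKL}. The following result applies after conditioning on the weights.

\begin{theorem}[Theorem 2.2 from \cite{BKLdist}]\label{thm:giant}
In every general model, whp the largest component has $\Theta(n)$ nodes and diameter $L^{O(1)}$, and all other components have $L^{O(1)}$ nodes.
\end{theorem}

The hidden graph $\G=(V,E)$ is this largest component, with its nodes labelled in uniformly random order. An algorithm knows the labels, $n$ and the model parameters, but no positions or weights. A query $\{u,v\}$ returns the graph distance $d_G(u,v)$. Our first result gives the query complexity of reconstruction.

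\begin{theorem}\label{thm:main}
Consider a threshold GIRG.
\begin{itemize}
\item[(i)] The polynomial-time algorithm \anchor (Algorithm~\ref{alg:anchor}) whp reconstructs $\G$ with $\tilde O(n^{2/(\tau-1)})$ queries.
\item[(ii)] Every algorithm that makes $o(n^{2/(\tau-1)})$ queries reconstructs $\G$ with probability $o(1)$.
\end{itemize}
\end{theorem}

The proof of (i) has two ingredients.
\begin{enumerate}
\item We lower a degree threshold step by step. Each node keeps an \emph{anchor}, which is a node of smallest degree among the nearest nodes above the threshold. Its next anchor can be found close to the current one.
\item The search is expensive when the anchor has a very large degree $w$. By the tie-breaking rule, such an anchor serves few nodes, and their total cost is $\tilde O(w^2)$.
\end{enumerate}

\anchor relies on its input being a typical sample of the model. We call an algorithm \emph{certifying} if its output is correct on every connected graph, for all of its random choices. The answers that such an algorithm receives prove that its output is correct.

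\begin{theorem}\label{thm:cert}
\begin{itemize}
\item[(i)] There is a certifying polynomial-time algorithm that whp makes $\tilde O(n^{4-\tau})$ queries on a threshold GIRG.
\item[(ii)] In every general model, whp every certifying algorithm makes $\Omega(n^{4-\tau})$ queries. This holds even if it is given $\G$ and only has to verify it.
\end{itemize}
\end{theorem}

Since $4-\tau>2/(\tau-1)$, certifying a threshold GIRG is harder than finding it, by a power of $n$. The next result shows that the smaller exponent cannot be reached when the geometry is weak or absent.

\begin{theorem}\label{thm:noise}
Consider a general model in which $p_{\min}=\inf p$ satisfies $p_{\min}n^{4-\tau}\to\infty$. Every algorithm that makes $o(n^{4-\tau})$ queries reconstructs $\G$ with probability $o(1)$.
\end{theorem}

This covers Chung--Lu graphs, as well as HRGs and GIRGs with $1/(4-\tau)<T<1$. The values $\tau\approx2.1$ and $T\approx0.7$ fitted to the Internet in \cite{BPK} lie in this range.

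\begin{definition}[\cite{MZ}]
A node $x$ \emph{distinguishes} the pair $\{u,v\}$ if $|d_G(x,u)-d_G(x,v)|\ge2$.
\end{definition}

The \simple algorithm draws $s$ \emph{seeds} independently and uniformly from $V$ and queries each of them with all nodes. It then queries every pair that no seed distinguishes. No edge is ever distinguished, so \simple is certifying.

\begin{theorem}\label{thm:simple}
Consider a threshold GIRG, and let $\epsilon>0$.
\begin{itemize}
\item[(i)] With $s=\lceil n^{1-\gamma/2}\rceil$, \simple whp makes $\tilde O(n^{2-\gamma/2})$ queries.
\item[(ii)] For every $s=s(n)$, \simple whp makes at least $n^{2-\gamma(1+\gamma)/(1+3\gamma)-\epsilon}$ queries.
\item[(iii)] Even if its seeds are chosen with full knowledge of $\G$, \simple whp makes at least $n^{4-\tau+\gamma^2/(1+2\gamma)-\epsilon}$ queries.
\end{itemize}
\end{theorem}

Apart from $\epsilon$, the exponents in (i) and (ii) differ by at most $1/18$. Table~\ref{tab} compares the results.

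\begin{table}[ht]
\centering
\begin{tabular}{c|ccc}
$\tau$ & optimal & optimal certifying & \simple\\\hline
2.1 & 1.818 & 1.900 & between 1.915 and 1.950\\
2.5 & 1.333 & 1.500 & between 1.700 and 1.750\\
2.9 & 1.053 & 1.100 & between 1.537 and 1.550
\end{tabular}
\caption{The exponent of $n$ in the number of queries, for threshold HRGs and GIRGs.}\label{tab}
\end{table}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}
In this section the graph is a threshold GIRG and $n$ is large. We write $X\lesssim Y$ for $X\le L^{O(1)}Y$. Note that $n^{2/(\tau-1)}=\Delta^2=n\Delta^{1-\gamma}$. We begin with the properties of the point process that we need.

\begin{lemma}\label{lem:typical}
Whp the following hold, with uniform implicit constants.
\begin{itemize}
\item[(a)] All weights are at most $L\Delta$. For all $W\ge1$, every cube of volume $U\le n$ contains $O(UW^{-1-\gamma}+L)$ nodes of weight at least $W$. If $U\ge L^{3/2}W^{1+\gamma}$, it contains $\Theta(UW^{-1-\gamma})$ nodes with weight in $[W,2W]$.
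\item[(b)] For all $W\ge1$, every node $v$ has $O(w_vW^{-\gamma}+L^2)$ neighbours of weight at least $W$.
\item[(c)] If $1\le Y\le\Delta/L^2$ and $w_v\ge L^2Y^\gamma$, then $v$ has $\Omega(\min\{w_vY,n\}Y^{-1-\gamma})$ neighbours with weight in $[Y,2Y]$, and in particular at least one.
\item[(d)] If $w_v\ge L^3$ or $\deg v\ge L^3$, then $\deg v=\Theta(w_v)$.
\item[(e)] $\sum_vw_v^{1+\gamma}\lesssim n$, $\ \sum_vw_v^2\lesssim\Delta^2$ and $|E|\lesssim n$.
\end{itemize}
\end{lemma}

\begin{proof}
The expected number of weights above $L\Delta$ is $o(1)$. Consider the dyadic subcubes of $\T$ of volume at least $1$, and the values $W=2^{j/2}\le L\Delta$. There are $O(nL)$ combinations. For each of them, the numbers of nodes with weight at least $W$ and with weight in $[W,\sqrt2W]$ are Poisson variables. By the Chernoff bound, they satisfy the estimates in (a) with probability $1-O(n^{-2})$. Every large cube is covered by $O(1)$ dyadic cubes of comparable volume and contains one, so (a) follows.

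By (a) and \eqref{eq:threshold}, $v$ has $O(w_vY^{-\gamma}+L)$ neighbours with weight in $[Y,2Y]$. Summing over $Y=2^jW\le L\Delta$ gives (b). For (c), apply (a) to the cube of volume $\min\{c_0w_vY,n\}$ around $v$. Part (d) follows from (b) and (c) with $W=Y=1$. By (a), each of the $O(L)$ dyadic weight classes contributes $\lesssim n$ to the first sum in (e). The second sum is at most $(L\Delta)^{1-\gamma}$ times the first, and (b) then bounds $|E|$.
\end{proof}

Except where we compute probabilities, we assume from now on that the conclusions of Theorem~\ref{thm:giant} and Lemma~\ref{lem:typical} hold. By \eqref{eq:triangle}, \eqref{eq:threshold} and the diameter bound, there is a fixed power $\lambda$ of $L$ such that every shortest path $x_0,\dots,x_k$ in $\G$ satisfies
\begin{equation}\label{eq:path}
\rho(x_0,x_k)\le\lambda\max_jw_{x_{j-1}}w_{x_j}.
\end{equation}

\paragraph{The algorithm.}
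Put $\Lambda=(\lambda L)^2$. Let $W_*\lesssim1$ be a power of two that satisfies $W_*^{1-\gamma}\ge\Lambda L^8$ and exceeds the bound on the small components in Theorem~\ref{thm:giant}. Let $W_0$ be the largest power of two not exceeding $\sqrt n$. The algorithm passes through the \emph{levels} $W=W_0,W_0/2,\dots,W_*$.

\begin{definition}
At level $W$, a \emph{hub} is a node of degree at least $W$. A hub is \emph{small} if its degree is at most $\Lambda W$.
\begin{itemize}
\item The \emph{anchor} $a(v)$ of a non-hub $v\in V$ is the hub closest to $v$ in $\G$. Ties are broken in favour of the smallest degree, and then by label.
\item Two non-hubs $v,z$ are \emph{linked} if some small hub is adjacent to both $a(v)$ and $a(z)$. We allow $a(v)=a(z)$.
\item If $W>W_*$, a \emph{candidate} is a non-hub that is adjacent to at least $W^{1-\gamma}/L$ hubs. If $W=W_*$, every non-hub is a candidate.
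\item The \emph{state} consists of the set of hubs, all edges incident to hubs, and $a(v)$ and $d_G(v,a(v))$ for every non-hub $v$.
\end{itemize}
\end{definition}

The state determines the candidates and the linked pairs. By Lemma~\ref{lem:typical}(d), hubs have weight $\Omega(W)$, and there is a constant $C_1$ such that every node of weight at least $C_1W$ is a hub.

To \emph{scan} a node is to query it with all other nodes. We write $N(z)$ for the set of neighbours of $z$. The $\kappa$-\emph{core} of a graph is its largest subgraph of minimum degree at least $\kappa$.

\begin{algorithm}[ht]
\caption{\anchor$(V)$}\label{alg:anchor}
\begin{algorithmic}[1]
\State scan random nodes until one of them, $z$, has degree at least $W_*$
\Loop
\State $g\gets\min\{\deg z,\sqrt n\}$; query all pairs in $N(z)$
\State scan all nodes of the $(g^{1-\gamma}/L)$-core $J$ of $\G[N(z)]$
\State \textbf{if} $\deg z\ge L\sqrt n$ \textbf{then} exit the loop
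\State $z\gets$ a node of $J$ with the largest degree in $\G$
\EndLoop
\State read off the state at level $W_0$ from the scans
\For{$W=W_0,W_0/2,\dots,W_*$}
\State query every linked pair that contains a candidate\label{line:query}
\State \textbf{if} $W>W_*$ \textbf{then} compute the state at level $W/2$ as in Lemma~\ref{lem:level}
\EndFor
\State \Return all pairs found to be at distance $1$
\end{algorithmic}
\end{algorithm}

The first loop climbs to a node of very large degree and finds the initial hubs among its neighbours.

\begin{lemma}\label{lem:climb}
Whp the first loop ends after a total of $\tilde O(\Delta^2)$ queries, and by then every hub of level $W_0$ has been scanned.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:typical}(a),(d), there are $\gtrsim n$ nodes of degree at least $W_*$, and they all lie in $V$. So the first line whp takes $\lesssim1$ scans.

Consider one round of the loop. A lightest node $y\in J$ has at least $g^{1-\gamma}/L$ neighbours of weight at least $w_y$. By Lemma~\ref{lem:typical}(b) it has $O(w_y^{1-\gamma}+L^2)$ of them, so $w_y\gtrsim g$. It follows that $|J|\lesssim g^{1-\gamma}$. Here we use part (b) for $z$ if $\deg z\le\sqrt n$, and part (a) for the whole torus otherwise. The round therefore costs $\lesssim\Delta^2+ng^{1-\gamma}\lesssim\Delta^2$ queries.

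Take the cube of volume $cg^2$ around $z$, where $c>0$ is a small constant. Since $w_z=\Omega(g)$, the nodes other than $z$ of weight at least $g$ in this cube form a clique in $N(z)$. This clique has $\Omega(g^{1-\gamma})$ nodes, so it lies in $J$. By Lemma~\ref{lem:typical}(a), it contains a node of weight at least $(g/L)^{2/(1+\gamma)}\ge L^2g$. Hence the next $z$ has degree at least $Lg$, and there are $O(L)$ rounds.

In the last round, $g=\sqrt n$ and $w_z=\Omega(L\sqrt n)$. Every other hub of level $W_0$ has weight $\Omega(\sqrt n)$ and is thus adjacent to $z$. By Lemma~\ref{lem:typical}(c) with $Y=C_1W_0$, each hub is adjacent to $\Omega(g^{1-\gamma})$ hubs. So all hubs other than $z$ lie in $J$.
\end{proof}

The next lemma relates anchors to positions. Part (b) is where the tie-breaking rule is used.

\begin{lemma}\label{lem:anchor}
Let $v$ be a non-hub at level $W$, and let $a=a(v)$.
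\begin{itemize}
\item[(a)] We have $\rho(v,a)=O(\lambda Ww_a)$.
\item[(b)] If $a$ is not small, then $w_v<L^2(C_1W)^\gamma$ and $\rho(v,a)\lesssim W^\gamma w_a$.
\item[(c)] If some shortest path from $v$ to another node $z$ contains no hub, then $v$ and $z$ are linked.
\end{itemize}
\end{lemma}

\begin{proof}
On a shortest path from $v$ to $a$, all nodes before $a$ are non-hubs and have weight below $C_1W$. Since $w_a=\Omega(W)$, part (a) follows from \eqref{eq:path}.

Suppose that one of these nodes has weight at least $L^2(C_1W)^\gamma$. By Lemma~\ref{lem:typical}(c), it has a neighbour with weight in $[C_1W,2C_1W]$. That neighbour is a small hub at distance at most $d_G(v,a)$ from $v$. By the tie-breaking rule, $a$ is then small too. So if $a$ is not small, all nodes before $a$ have weight below $L^2(C_1W)^\gamma$, and \eqref{eq:path} gives (b).

In (c), we have $\rho(v,z)=O(\lambda W^2)$ by \eqref{eq:path}. Put $Y=\lambda LW$. The choice of $W_*$ gives $L^{3/2}Y^{1+\gamma}\le W^2\le n$. By Lemma~\ref{lem:typical}(a), there is a node $b\notin\{a(v),a(z)\}$ with $w_b\in[Y,2Y]$ and $\rho(v,b)\le W^2$. It is a small hub. For $a'\in\{a(v),a(z)\}$, part (a) gives $\rho(b,a')=O(\lambda Ww_{a'})=o(w_bw_{a'})$. So $b$ is adjacent to both anchors.
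\end{proof}

\begin{lemma}\label{lem:level}
At each level $W$, line~\ref{line:query} makes $\tilde O(\Delta^2)$ queries. The answers and the state at level $W$ determine the state at level $W/2$ if $W>W_*$. If $W=W_*$, they reveal all remaining edges.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:anchor}(c), adjacent non-hubs are linked. So we learn all edges incident to candidates, and at level $W_*$ we learn all edges.

Let $W>W_*$. By Lemma~\ref{lem:typical}(c) with $Y=C_1W$, a node with degree in $[W/2,W)$ is adjacent to $\Omega(W^{1-\gamma})$ hubs, so it is a candidate. Hence we learn the new hubs and their edges. The anchor of a node $v$ at level $W/2$ is either its old anchor or a new hub $z$. In the second case, a shortest path from $v$ to $z$ contains no hub of level $W$, so $\{v,z\}$ has been queried, by Lemma~\ref{lem:anchor}(c). We therefore find the new anchor by comparing the old one with the new hubs that were queried with $v$.

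We now count the queries for $W>W_*$. By Lemma~\ref{lem:typical}(b), a candidate $z$ has weight $\Omega(W/L)$. This exceeds $L^2(C_1W)^\gamma$, so $a(z)$ is small by Lemma~\ref{lem:anchor}(b). Suppose that $v$ has anchor $a$ and is linked to $z$ through a small hub $b$. Then
\[
\rho(a,b)\lesssim Ww_a,\qquad\rho(b,a(z))\lesssim W^2,\qquad\rho(a(z),z)\lesssim W^2 ,
\]
and thus $\rho(a,z)\lesssim Ww_a$. By Lemma~\ref{lem:typical}(a), $v$ is linked to $\lesssim w_aW^{-\gamma}$ candidates. The nodes $v$ with a small anchor therefore cost $\lesssim nW^{1-\gamma}\le\Delta^2$ queries in total. By Lemmas~\ref{lem:anchor}(b) and~\ref{lem:typical}(a), a hub $a$ that is not small is the anchor of $\lesssim W^\gamma w_a$ nodes. So the remaining cost is
\[
\lesssim\sum_a W^\gamma w_a\cdot w_aW^{-\gamma}=\sum_aw_a^2\lesssim\Delta^2 .
\]

Finally, let $W=W_*\lesssim1$. If $v$ and $z$ are linked and $a$ is the heavier of their anchors, then $\rho(a,v)\lesssim w_a$ and $\rho(a,z)\lesssim w_a$. The number of linked pairs is again $\lesssim\sum_aw_a^2\lesssim\Delta^2$.
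\end{proof}

\paragraph{The lower bound.}
A \emph{leaf} is a node of degree one, and its neighbour is its \emph{parent}. A \emph{pendant triangle} at $a$ consists of two adjacent nodes whose only other neighbour is $a$.

\begin{lemma}\label{lem:hidden}
Let $H$ be a connected graph, and let $\cL$ be a set of non-adjacent pairs of leaves whose parents are equal or adjacent. Adding an edge $e\in\cL$ changes no distance except the one between its endpoints. If $e$ is uniform in $\cL$, an algorithm that makes at most $q$ queries reconstructs $H+e$ with probability at most $(q+1)/|\cL|$.
\end{lemma}

\begin{proof}
Let $e=\{u,v\}$ have parents $a,b$. A path that uses $e$ and has length at least two contains $a,u,v$ or $u,v,b$, in one of the two directions. These can be replaced by $a,b,v$ and $u,a,b$, or by a single edge if $a=b$. This proves the first claim. Now fix the random choices of the algorithm and run it on $H$ for at most $q$ queries. If it does not query $e$, it runs in the same way on $H+e$. Its output is then correct for at most one such $e$.
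\end{proof}

\begin{lemma}\label{lem:triangle}
Let $\sqrt n\le A=o(\Delta)$. Whp some node of $\G$ has $\Omega(A)$ leaves and a pendant triangle.
\end{lemma}

\begin{proof}
Fix a cube of volume $c_0A$, and place in it $k=\Theta(A)$ disjoint cubes of volume $2^{-d}c_0$, which we call cells. Any two nodes in a cell are adjacent. For a cell $Q$, let
\[
Z_Q=\{(y,w):\rho(y,y')\le2C_0w\text{ for some }y'\in Q\}.
\]
This set contains $Q\times[1,2]$ and every possible neighbour of a node in $Q\times[1,2]$. For $M\ge1$, the part of $Z_Q$ with weight at least $M$ has measure $O(M^{-\gamma})$.

Fix $j\in\{1,2\}$. Let $F_Q$ be the event that $Z_Q$ contains exactly $j$ nodes, all of them in $Q\times[1,2]$. Then $\P(F_Q)=\Theta(1)$. If two cells are at a large $\rho$-distance $D$, all points of $Z_Q\cap Z_{Q'}$ have weight $\Omega(D)$, and
\[
\P(F_Q\cap F_{Q'})=e^{\mu(Z_Q\cap Z_{Q'})}\P(F_Q)\P(F_{Q'})=(1+O(D^{-\gamma}))\P(F_Q)\P(F_{Q'}).
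\]
For fixed $D$, only $O(k)$ pairs of cells are closer than $D$. So the number of events $F_Q$ that occur has mean $\Theta(k)$ and variance $o(k^2)$. Thus the cube whp contains $\Omega(A)$ isolated nodes and an isolated edge.

The number of nodes $a$ with weight in $[A,2A]$ is Poisson with mean $\Theta(nA^{-1-\gamma})\to\infty$. By the Mecke formula \cite{LP} and Markov's inequality, whp most of them have the property that the conclusion above holds for the cube centred at $a$, in the graph without $a$. Such a node $a$ is adjacent to all nodes in this cube, so it has $\Omega(A)$ leaves and a pendant triangle. It lies in $V$ because of its degree.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
There are $O(L)$ levels, so (i) follows from Lemmas~\ref{lem:climb} and~\ref{lem:level}.

For (ii), let $q=o(\Delta^2)$ bound the number of queries, and choose $A$ with $\sqrt n\le A=o(\Delta)$ and $q=o(A^2)$. Condition on the unlabelled graph and take a node as in Lemma~\ref{lem:triangle}. Let $\cU$ consist of its leaves and the two nodes of one pendant triangle, and condition also on all labels outside $\cU$. Then $\G=H+e$, where $H$ is a fixed graph in which $\cU$ is a set of leaves with a common parent, and $e$ is a uniform pair in $\cU$. By Lemma~\ref{lem:hidden}, the success probability is $O((q+1)/A^2)=o(1)$.
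\end{proof}

\section{Proofs of Theorems \ref{thm:cert} and \ref{thm:noise}}\label{sec:cert}
Recall that $4-\tau=2-\gamma$. For the upper bound, we divide the non-edges into groups that can each be certified by one query.

\begin{definition}
A \emph{block} is a pair $(v,X)$ with $v\in V$ and $\emptyset\ne X\subseteq V$, such that $d_G(x,v)\ge d_G(x,u)+2$ for all $x,u\in X$. It \emph{covers} the pairs $\{u,v\}$ with $u\in X$.
\end{definition}

Thus every node of $X$ distinguishes every pair that the block covers.

\begin{lemma}\label{lem:blocks}
In a threshold GIRG, whp the non-edges of $\G$ are covered by $\tilde O(n^{2-\gamma})$ blocks.
\end{lemma}

\begin{proof}
For each power of two $W$, partition $\T$ into equal cubes, called $W$-cells, whose volume is $\Theta(\min\{W^2,n\})$ and at most $2^{-d}c_0W^2$. The nodes of weight at least $W$ in a $W$-cell form a clique.

Let $\ell=d_G(u,v)\ge2$ and $i=\lfloor\ell/2\rfloor$, and write $B_j(\cdot)$ for balls in $\G$. Let $z$ be a heaviest node in $B_{i-1}(u)\cup B_{i-1}(v)$. By symmetry we may assume that $z\in B_{i-1}(u)$. Let $a$ and $b$ be heaviest nodes in $B_i(u)$ and $B_i(v)$, so that $w_a\ge w_z$. Let $W$ be the power of two with $W\le w_z<2W$. By \eqref{eq:path},
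\begin{equation}\label{eq:near}
\rho(u,z)\lesssim W^2,\qquad\rho(u,a)\lesssim Ww_a,\qquad\rho(v,b)\lesssim Ww_b .
\end{equation}
Consider the product of the weights at the two ends of each edge on a shortest path from $u$ to $v$. If $\ell$ is odd, this product is at most $w_aw_b$ for the middle edge. For all other edges it is at most $w_z\max\{w_a,w_b\}$. There are $\lesssim1$ values of $i$ and $W$, so we fix both when counting blocks.

\emph{Case 1: $\ell$ is even or $w_b\le w_z$.} We cover $\{u,v\}$ by $(v,X)$, where
\[
X=\{x:d_G(x,z)\le i-1,\ d_G(x,v)\ge2i\}.
\]
This is a block, because distances within $X$ are at most $2i-2$. It is determined by $v$ and $z$.

Let $h$ be the heavier of $a$ and $b$. In this case $\rho(u,v)\lesssim Ww_h$, so \eqref{eq:near} gives $\rho(h,v)\lesssim Ww_h$ and $\rho(h,z)\lesssim Ww_h$. Put $U=\min\{n,Ww_h\}$. Since $W\le w_h\le L\Delta$, we have $UW^{-1-\gamma}\gtrsim1$. Given $h$, Lemma~\ref{lem:typical}(a) therefore leaves $\lesssim U$ choices for $v$ and $\lesssim UW^{-1-\gamma}$ choices for $z$. As $U^2\le n^{1-\gamma}(Ww_h)^{1+\gamma}$, the number of blocks is
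\[
\lesssim n^{1-\gamma}\sum_hw_h^{1+\gamma}\lesssim n^{2-\gamma}.
\]

\emph{Case 2: $\ell$ is odd and $w_b>w_z$.} Let $Q$ be the clique of nodes of weight at least $W$ in the $W$-cell of $z$. We cover $\{u,v\}$ by $(v,X)$, where
\[
X=\{x:d_G(x,Q)\le i-1,\ d_G(x,v)\ge2i+1\}.
\]
This is a block, because distances within $X$ are at most $2i-1$. It is determined by $v$ and the cell.

In this case $\rho(u,v)\lesssim w_aw_b$, so \eqref{eq:near} gives $\rho(a,b)\lesssim w_aw_b$ and $\rho(a,z)\lesssim Ww_a$. Given $a$ and $b$, there are $\lesssim w_a/W$ choices for the cell and $\lesssim Ww_b$ choices for $v$. It remains to sum $w_aw_b$ over all pairs with $\rho(a,b)\lesssim w_aw_b$. Consider the pairs whose two weights lie in dyadic classes $[A,2A)$ and $[B,2B)$, with $B\le A\le L\Delta$. By Lemma~\ref{lem:typical}(a), they contribute
\[
\lesssim nA^{-1-\gamma}\cdot\min\{n,AB\}B^{-1-\gamma}\cdot AB=n\min\{n,AB\}(AB)^{-\gamma}\le n^{2-\gamma}.
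\]
There are $O(L^2)$ pairs of classes, which completes the proof.
\end{proof}

For the lower bounds, we use leaves that hang from different parents. In the rest of the paper, $A=\sqrt{n/c_0}$ and $K$ is the set of nodes with weight in $[A,2A]$. A node is \emph{light} if its weight is at most $2$. Let $\cL$ be the set of pairs of light leaves whose parents are distinct adjacent nodes of $K$.

\begin{lemma}\label{lem:leaves}
In every general model, whp $K\subseteq V$ and $|\cL|=\Omega(n^{2-\gamma})$.
\end{lemma}

\begin{proof}
Whp $|K|=\Theta(n^{(1-\gamma)/2})$ and, by \eqref{eq:general} and the Chernoff bound, each node of $K$ has $\Omega(|K|)$ neighbours. So $K\subseteq V$ by Theorem~\ref{thm:giant}.

For light points $u,v$, define
\[
\delta(u)=\int p(u,b)\,d\mu(b),\qquad\kappa(u,v)=\int p(u,b)p(v,b)\,d\mu(b).
\]
Let $\delta_K$ and $\kappa_K$ be the same integrals restricted to $w_b\in[A,2A]$. By \eqref{eq:general}, we have $\kappa(u,v)\le\delta(u)=O(1)$ and $\delta_K(u)=\Theta(n^{-\gamma/2})$. The integral of $p(u,b)$ over light points $u$ is $O(\min\{n,w_b\})$. Integrating over pairs of light points therefore gives
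\begin{equation}\label{eq:kappa}
\iint\kappa=O(n^{2-\gamma})=o(n^2),\qquad\iint\kappa_K=O(n^{(3-\gamma)/2})=o(n^{2-\gamma}).
\end{equation}

Let $\ell_a$ be the number of light leaves with parent $a\in K$, and let $N=\sum_a\ell_a$. The neighbours of an added point form a Poisson process. For two added points, the common neighbours and the two sets of private neighbours form independent Poisson processes. The Mecke formula thus gives
\begin{align*}
\E N&=\int\delta_K(u)e^{-\delta(u)}\,d\mu(u)=\Theta(n^{1-\gamma/2}),\\
\E[N(N-1)]&\le\iint\big(\delta_K(u)\delta_K(v)+\kappa_K(u,v)\big)e^{-\delta(u)-\delta(v)+\kappa(u,v)}\,d\mu(u)\,d\mu(v).
\end{align*}
Since $e^\kappa=1+O(\kappa)$, the last integral is $(1+o(1))(\E N)^2$ by \eqref{eq:kappa}. So whp $N=\Theta(n^{1-\gamma/2})$. Moreover $\E\sum_a\ell_a(\ell_a-1)\le\iint\kappa_K$, so whp $\sum_a\ell_a^2=o(N^2)$.

The numbers $\ell_a$ do not depend on the edges inside $K$, which we expose last. Now $|\cL|$ is the sum of $\ell_a\ell_b$ over these edges $ab$. Its conditional mean is at least $c_0(N^2-\sum_a\ell_a^2)/2$, and its conditional variance is at most $(\sum_a\ell_a^2)^2=o(N^4)$. Chebyshev's inequality completes the proof.
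\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cert}]
For (i), run \anchor, and stop it if it exceeds its query bound or cannot carry out a step. If it does not return a connected graph $H$ on $V$, query all pairs. Otherwise we verify $H$ as in \cite{KMZ}. Say that a pair $(x,v)$ \emph{excludes} the non-edge $\{u,v\}$ of $H$ if $d_H(x,v)\ge d_H(x,u)+2$. The greedy set cover algorithm finds a set of pairs that excludes all non-edges and is within a factor $O(L)$ of the smallest such set. Query these pairs and all edges of $H$. If every answer agrees with $H$, output $H$. Otherwise query all pairs.

Suppose that all answers agree. Then the hidden graph contains $H$. If it had a further edge $\{u,v\}$, excluded by a queried pair $(x,v)$, then $d_G(x,v)\le d_H(x,u)+1<d_H(x,v)$, a contradiction. So the algorithm is certifying. On a threshold GIRG, whp $H=\G$. Choosing one pair $(x,v)$ with $x\in X$ from each block $(v,X)$ of Lemma~\ref{lem:blocks} then excludes all non-edges. The total cost is $\tilde O(\Delta^2+|E|+n^{2-\gamma})=\tilde O(n^{2-\gamma})$.

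For (ii), suppose that an algorithm does not query some pair $e\in\cL$. By Lemma~\ref{lem:hidden}, it receives the same answers on $\G$ and on $\G+e$. A certifying algorithm must therefore query all of $\cL$, and Lemma~\ref{lem:leaves} applies.
\end{proof}

In a threshold GIRG, most pairs in $\cL$ are too far apart to be edges. Under the assumption of Theorem~\ref{thm:noise}, some edges do hide among such pairs.

\begin{proof}[Proof of Theorem \ref{thm:noise}]
Condition on the nodes and on the random order that defines the labels. Colour each edge $uv$ red independently with probability $p_{\min}(1-p(u,v))/p(u,v)\le1$. Let $H$ be a coloured graph on all nodes, let $e$ be a non-edge of $H$, and let $H+e$ denote $H$ with $e$ added in red. Then
\begin{equation}\label{eq:switch}
\P(H+e)=p_{\min}\P(H).
\end{equation}
Let $\cR(H)$ be the set of red edges $e$ of $H$ with $e\in\cL(H-e)$. Adding an edge $e\in\cL(H)$ changes only the degrees of its endpoints, and their other neighbours are not light. Hence $\cR(H+e)=\cR(H)\cup\{e\}$.

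Call $H$ \emph{rich} if $K$ lies in its largest component and $|\cL(H)|\ge m$, where $m=cn^{2-\gamma}$ for a small constant $c>0$. By Lemma~\ref{lem:leaves}, the random graph is whp rich. Sum \eqref{eq:switch} over all rich $H$ with $\cR(H)=\emptyset$ and all $e\in\cL(H)$. The graphs $H+e$ are distinct, since $\cR(H+e)=\{e\}$. So the probability that the random graph is rich and has $\cR=\emptyset$ is at most $1/(mp_{\min})=o(1)$.

Whenever $\cR\ne\emptyset$, delete a uniformly random edge $e\in\cR$ and call the result $H'$. Whp $H'$ is defined and rich. For each $e\in\cL(H')$, the outcome $(H',e)$ has probability $p_{\min}\P(H')/(|\cR(H')|+1)$. Thus, given $H'$, the edge $e$ is uniform in $\cL(H')$. Lemma~\ref{lem:hidden}, applied to the largest component of $H'$, bounds the success probability with $q$ queries by $(q+1)/m+o(1)$.
\end{proof}

\section{Proof of Theorem \ref{thm:simple}}\label{sec:simple}
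We return to threshold GIRGs. The lower bounds come from nodes whose neighbourhoods grow at the typical rate up to weight $t$, and then reach the clique $K$ in one step. Two such nodes can only be distinguished from nearby.

\begin{lemma}\label{lem:hard}
Fix $0<\theta<\gamma/2$ and $\epsilon>0$, and put $t=n^\theta$. Whp there is a set $\cU\subseteq V$ with $|\cU|\ge n^{1-\gamma/2-\epsilon}t$ such that every node $x$ that distinguishes two nodes $u,v\in\cU$ satisfies
\[
\min\{\rho(x,u),\rho(x,v)\}\lesssim t^{1+1/\gamma}.
\]
\end{lemma}

\begin{proof}
Fix $k\ge1$ with $\gamma^k\le\epsilon/2$, and define
\[
t_k=t,\quad t_{j-1}=L^2t_j^\gamma\ \ (1\le j\le k),\qquad\sigma_0=2t_0,\quad\sigma_j=(\lambda L\sigma_{j-1})^{1/\gamma}\ \ (1\le j\le k+1).
\]
Both sequences are increasing. Since $k$ is fixed, we have $t_j\le\sigma_j\lesssim t_j$ for $j\le k$. We also have $t_0^{1+\gamma}\lesssim n^{\epsilon/2}$ and $\sigma_{k+1}\lesssim t^{1/\gamma}$. Note that $t^{1/\gamma}$ is smaller than $A$ by a power of $n$.

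\emph{Construction of $\cU$.} Call a pair of nodes $(u,a)$ \emph{admissible} if $w_u\in[t_0,2t_0]$, $a\in K$ and $\rho(u,a)\le tA/L$. Put $M=nA^{-\gamma}t\,t_0^{-1-\gamma}/L$. The number of admissible pairs is $\Theta(M)$ in expectation, and also whp by Lemma~\ref{lem:typical}(a).

For $1\le j\le k+1$, call a node $b$ a $j$-\emph{obstruction} for $u$ if $w_b>\sigma_j$ and $\rho(u,b)\le\lambda\sigma_{j-1}w_b$. An admissible pair $(u,a)$ is \emph{good} if $u$ has no $j$-obstruction for $j\le k$, and no $(k+1)$-obstruction other than $a$. The set of possible $j$-obstructions for $u$ has measure $O(\lambda\sigma_{j-1}\sigma_j^{-\gamma})=O(1/L)$. By the Mecke formula, the expected number of admissible pairs with an obstruction outside $\{u,a\}$ is $O(M/L)$. The node $u$ is too light to be an obstruction. If $a$ is a $j$-obstruction with $j\le k$, then $\rho(u,a)\lesssim t^\gamma A$, and the expected number of such pairs is $o(M)$. By Markov's inequality, whp there are $\Omega(M)$ good pairs.

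If $(u,a')$ is admissible, then $a'$ is a $(k+1)$-obstruction for $u$. So each $u$ occurs in at most one good pair. Let $\cU$ be the set of nodes $u$ that occur in one. It has the required size.

\emph{Growth around a node of $\cU$.} Let $(u,a)$ be good. By Lemma~\ref{lem:typical}(c), there is a path $u=z_0,\dots,z_k$ with $w_{z_j}\in[t_j,2t_j]$. We have $\rho(z_k,a)=O(t^2+tA/L)=o(tA)$, so $z_k$ is adjacent to $a$. Hence $u\in V$ and $d_G(u,a)\le k+1$. This holds for every good pair, and $K$ is a clique. Therefore
\begin{equation}\label{eq:core}
d_G(v,a)\le k+2\qquad\text{for all }v\in\cU.
\end{equation}
Suppose that all weights in $B_{j-1}(u)$ are at most $\sigma_{j-1}$. Then \eqref{eq:path} shows that any node in $B_j(u)$ of weight above $\sigma_j$ is a $j$-obstruction. By induction, all weights in $B_k(u)$ are at most $\sigma_k$, and all weights in $B_{k+1}(u)\setminus\{a\}$ are at most $\sigma_{k+1}$.

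\emph{Distinguishing nodes.} Let $x$ distinguish $u,v\in\cU$, say $d_G(x,v)\ge d_G(x,u)+2$, and let $(u,a)$ be good. Take a shortest path $u=x_0,\dots,x_h=x$. By the triangle inequality, $d_G(v,x_j)\ge j+2$ for all $j$. By \eqref{eq:core}, the node $x_{k+1}$, if it exists, is not $a$. For the same reason, no $x_j$ with $j\ge k+2$ is equal or adjacent to $a$.

We claim that $w_{x_j}\le t$ for all $j\ge k+2$. Otherwise take the first $j\ge k+2$ with $w_{x_j}>t$. Every edge of the path up to $x_j$ has weight product at most $\sigma_{k+1}\max\{\sigma_k,w_{x_j}\}\lesssim t^{1/\gamma}w_{x_j}$. By \eqref{eq:path}, $\rho(u,x_j)=o(Aw_{x_j})$. Also $\rho(u,a)\le tA/L=o(Aw_{x_j})$. So $x_j$ is equal or adjacent to $a$, a contradiction.

All edges of the path therefore have weight product at most $\sigma_k\sigma_{k+1}$, and \eqref{eq:path} gives $\rho(u,x)\lesssim t^{1+1/\gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:simple}]
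For (i), take the blocks of Lemma~\ref{lem:blocks}. The pairs covered by $(v,X)$ are all distinguished unless $X$ contains no seed. In expectation over the seeds, each block thus leaves at most $|X|(1-|X|/|V|)^s\le|V|/s$ pairs undistinguished. By Markov's inequality, \simple whp makes $\tilde O(ns+|E|+n^{3-\gamma}/s)$ queries. For the stated $s$, this is $\tilde O(n^{2-\gamma/2})$.

For the lower bounds, take $\cU$ from Lemma~\ref{lem:hard} and put $D=t^{1+1/\gamma}$. The \emph{zone} of $u\in\cU$ is the cube of volume $\tilde O(D)$ around $u$ given by that lemma. By Lemma~\ref{lem:typical}(a), each zone contains $\lesssim D$ nodes, and each node lies in $\lesssim D$ zones. If at least half of the zones contain no seed, the second step of \simple makes
\begin{equation}\label{eq:second}
\Omega(|\cU|^2)=\Omega(n^{2-\gamma+2\theta-2\epsilon})
\end{equation}
queries.

For (ii), let $\theta=\gamma^2/(1+3\gamma)$, which is less than $\gamma/2$. Then
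\[
n^2/D=n^{2-\gamma+2\theta}=n^{2-\gamma(1+\gamma)/(1+3\gamma)}.
\]
If $s\ge n^{1-\epsilon}/D$, the first step makes $\Omega(n^{2-\epsilon}/D)$ queries. Otherwise each zone contains a seed with probability $\lesssim n^{-\epsilon}$. Then whp at least half of the zones contain no seed, and \eqref{eq:second} applies.

For (iii), let $\theta=\gamma^2/(2+4\gamma)$. Either \eqref{eq:second} applies, or the seeds hit more than half of the zones. In the second case $s\gtrsim|\cU|/D$, and the first step makes $\gtrsim n^{2-\gamma/2-\theta/\gamma-\epsilon}$ queries. For this $\theta$,
\[
2-\gamma+2\theta=2-\gamma/2-\theta/\gamma=4-\tau+\gamma^2/(1+2\gamma).
\]
As $\epsilon$ is arbitrary, (ii) and (iii) follow.
\end{proof}

\section{Conclusion}
We have determined the distance query complexity of threshold hyperbolic random graphs and threshold GIRGs with $\tau\in(2,3)$, up to polylogarithmic factors. Finding the graph costs about as much as comparing the leaves of a single parent. Certifying it costs about as much as comparing the leaves of adjacent parents. A sharp geometric connection rule allows an algorithm to skip most of the latter comparisons, while in Chung--Lu graphs and at high temperature they cannot be skipped.

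Two questions remain open. The first is the exact exponent of \simple, which Theorem~\ref{thm:simple} determines only to within $1/18$. The second concerns positive temperature, where we have proved lower bounds but no upper bounds. Rare long edges between light nodes then invalidate \eqref{eq:path}. It would be interesting to know for which temperatures the exponent $2/(\tau-1)$ can still be attained.

\end{document}
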